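# Smooth Bandit Optimization: Dependence on the Dimension in Hölder Space

Claude

*Autonomous unpublished manuscript*

## Abstract

We study cumulative regret for an $\alpha$-Hölder reward function on $[0,1]^d$ with $\alpha>1$. Liu, Wang and Singh proved the bound $\tilde O(d^{l}T^{\frac{d+\alpha}{d+2\alpha}})$, where $l=\lceil\alpha\rceil-1$, and showed that the power of $T$ is optimal. We determine how far the factor $d^l$ can be improved. When the Hölder condition is placed on partial derivatives, the optimal factor at long horizons is $d$ for $\alpha\le2$ and $d^{l/2+o(1)}$ for $\alpha>2$, apart from a logarithm. At shorter horizons we obtain the regret up to constants that do not depend on $d$, outside a window around $T=2^d$. The regret per round can drop by a power of $d$ across this window, and for odd $l\ge3$ there is a second transition near $T=d^{d/2}$. When the Hölder condition is placed on the Taylor remainder, no power of $d$ is needed. Our method also closes the gap that Krieg left for uniform recovery of functions of odd smoothness.

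## 1 Introduction

In a continuum-armed bandit, a learner queries an unknown function $f:[0,1]^d\to\mathbb R$, observes noisy values, and pays for the suboptimality of every query. For Hölder exponent $\alpha>1$, Liu, Wang and Singh (2021) run a misspecified polynomial bandit in each bin of a partition. Their regret bound is the minimax power of $T$ multiplied by the number of local polynomial coefficients, which is of order $d^l$. The lower bound they compare with does not track this factor.

The factor has a large effect. Regret per round decays like $T^{-\alpha/(d+2\alpha)}$, so a factor $d^\kappa$ multiplies the horizon needed for a given accuracy by about $d^{\kappa d/\alpha}$. Thus $\kappa$ determines the superexponential cost of high dimension. We find its optimal value.

### 1.1 Related Works

**Continuum-armed Bandit.** Bubeck, Stoltz and Yu (2011) give bounds with explicit constants for $\ell_\infty$-Lipschitz rewards. For higher smoothness, the power of $T$ follows from Wang, Balakrishnan and Singh (2018) and Liu et al. (2021). Paquier et al. (2026) find the exact logarithm when the recommended point may differ from the query, with constants that depend on $d$. Dependence on the dimension has been studied under strong convexity (Akhavan, Pontil and Tsybakov, 2020; Zhang et al., 2026). We know of no matching bounds in $d$ for Hölder bandits with $\alpha>1$ without such a shape constraint.

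**Recovery in High Dimension.** The closest work is Krieg (2019), on noiseless recovery and optimization of functions with bounded partial derivatives up to order $r$. His bounds match for even $r$ and for $r=1$, and leave a gap for odd $r\ge3$. We take from him the radial bump, the grid with extra points around each node, and a recursion that lowers the derivative order by two. Cumulative regret adds a difficulty. At long horizons the learner can afford precise estimates only near the optimum, and the near-optimal set may be too thin to contain grid points.

**Misspecified Linear Models.** Standard elimination algorithms amplify the approximation error by the square root of the number of features (Lattimore, Szepesvári and Weisz, 2020). Maran and Szepesvári (2026) give sharper guarantees for kernel models. To avoid amplification we apply Fekete points to a power of a polynomial. This device is known; see Bloom et al. (2012) and the related argument of Barvinok (2014).

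### 1.2 Our Contributions

1. We prove lower bounds that are explicit in $d$, and match them up to constants for $T\le e^{d^2}$, outside a window around $2^d$. They reveal two phase transitions.
2. For all longer horizons we match the lower bounds up to $d^{o(1)}$ and a logarithmic factor. The main tool is a sampling inequality on arbitrary superlevel sets of polynomials.
3. We show that the two usual forms of the Hölder condition give different answers, and we settle the odd case of Krieg's problem.

Section 2 gives the setting. Section 3 states the results and describes the algorithm, and Section 4 treats uniform recovery. Proofs are in the Appendix.

## 2 Problem Formulation

Let $\mathcal X=[0,1]^d$. For vectors, $\|\cdot\|$ is the $\ell_\infty$ norm. For functions, $\|u\|_S=\sup_S|u|$. Write $\Delta_f(x)=\max f-f(x)$. The minimax regret of a class $\mathcal F$ is

$$\mathcal R_T^*(\mathcal F)=\inf_{\text{policies}}\ \sup_{f\in\mathcal F}\ \mathbb E\sum_{t=1}^T\Delta_f(x_t).$$

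Fix $\alpha>1$, and put $l=\lceil\alpha\rceil-1$ and $\gamma=\alpha-l\in(0,1]$. Let $\mathcal T_yf$ be the Taylor polynomial of degree $l$ at $y$.

**Definition 1.** For $f\in C^l(\mathcal X)$, set

$$[f]=\max_{|s|=l}\sup_{x\ne y}\frac{|D^sf(x)-D^sf(y)|}{\|x-y\|^\gamma},\qquad [f]_{\rm Tay}=\sup_{x\ne y}\frac{|f(x)-\mathcal T_yf(x)|}{\|x-y\|^\alpha}.$$

The classes $\Sigma(\alpha,L)$ and $\Sigma_{\rm Tay}(\alpha,L)$ consist of the functions with $\|f\|_{\mathcal X}\le1$ and with $[f]\le L$ or $[f]_{\rm Tay}\le L$, respectively.

The remainder $\mathrm{Rem}_x(v)=f(x+v)-\mathcal T_xf(x+v)$ equals

$$\sum_{|s|=l}\frac{l\,v^s}{s!}\int_0^1(1-t)^{l-1}\big(D^sf(x+tv)-D^sf(x)\big)\,dt.\tag{1}$$

If $v$ has at most $m$ nonzero coordinates, this gives $|\mathrm{Rem}_x(v)|\le m^l[f]\|v\|^\alpha$. In particular,

$$[f]_{\rm Tay}\le d^l[f].\tag{2}$$

Liu et al. state both conditions with the same $L$. We must separate them, because $f(x)=(d^{-1}\sum_ix_i)^{l+1}$ has $[f]=(l+1)!\,d^{-l}$ and $[f]_{\rm Tay}\ge1$.

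**Assumptions.** Fix a constant $a\ge1$.

- **G1.** The learner knows $T$ and the function class.
- **G2.** The Hölder constant satisfies $d^{-l}/a\le L\le a$. This includes constant $L$, and also $L=d^{-l}$, for which (2) gives Taylor constant one.
- **G3.** Observations are $f(x_t)$ plus independent standard Gaussian noise. The upper bounds also hold for $1$-sub-Gaussian noise.

Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, may depend on $\alpha$, $a$ and the parameters $\delta,\eta,\theta$ below. They never depend on $d$ or $T$.

## 3 Minimax Regret and Analysis

### 3.1 Overview of the Results

Let $h=T^{-1/(d+2\alpha)}$, so that $Th^\alpha=T^{\frac{d+\alpha}{d+2\alpha}}$. Define

$$\Psi(h)=\begin{cases}d,&l=1,\\ d^{l/2},&l\text{ even},\\ d^{l/2}(1+h\sqrt d),&l\ge3\text{ odd},\end{cases}\qquad\quad \varepsilon_T=\min\{1,\ L\Psi(h)h^\alpha\}.$$

Let $\lambda_T=(\log eT)^{\alpha/(d+2\alpha)}$. This factor is at most $e^\alpha$ whenever $\log eT\le e^d$.

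**Theorem 1.** *Assume G1–G3, fix $\delta,\eta\in(0,1)$, and write $\mathcal R_T^*=\mathcal R_T^*(\Sigma(\alpha,L))$.*

1. *If $T\le(2-\delta)^d$, then $\mathcal R_T^*\asymp T$.*
2. *If $(2+\delta)^d\le T\le e^{d^2}$, then $\mathcal R_T^*\asymp T\varepsilon_T$.*
3. *For every $T\ge(2+\delta)^d$,*
$$T\varepsilon_T\ \lesssim\ \mathcal R_T^*\ \lesssim\ d^\eta\lambda_T\,T\varepsilon_T.$$
*When $l=1$, the factor $d^\eta$ can be omitted.*

**Theorem 2.** *Assume G1, G3 and $1/a\le L\le a$. For all $d$ and $T$,*

$$T^{\frac{d+\alpha}{d+2\alpha}}\ \lesssim\ \mathcal R_T^*(\Sigma_{\rm Tay}(\alpha,L))\ \lesssim\ \lambda_T\,T^{\frac{d+\alpha}{d+2\alpha}}.$$

*The same bounds hold for $\Sigma(\alpha,L)\cap\Sigma_{\rm Tay}(\alpha,L)$.*

Each lower bound hides one bump at a random location, and the best shape depends on the regime. Below $2^d$ rounds we use a ridge function at a vertex of the cube. Above $2^d$ rounds we use a smoothed $\ell_1$ bump for $l=1$ and a Euclidean bump for $l\ge2$. The constructions are in Appendix A.1.

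### 3.2 The Elimination Algorithm

The upper bounds reduce to a deterministic sampling problem. Let $g\in\mathcal F$ and $\epsilon>0$. A *design* for $(g,\epsilon)$ is a finite set $F\subset\mathcal X$ with a number $A\ge1$ such that

$$\|u\|_{\{\Delta_g\le8\epsilon\}}\le A\|u\|_F+\epsilon/2\qquad\text{for all }u\in\mathcal F-\mathcal F.$$

Its *cost* is $A^2\sum_{x\in F}(1+\Delta_g(x)/\epsilon)$.

**Algorithm 1** (phased elimination with target accuracy $\epsilon_*$). Set $V_0=\mathcal F$ and $\epsilon_j=2^{-j}$. For $j=0,1,\dots$, while $\epsilon_j\ge\epsilon_*$:

1. Choose $g_j\in V_j$ and a design $(F_j,A_j)$ for $(g_j,\epsilon_j)$.
2. Query each $x\in F_j$ exactly $\lceil256A_j^2\epsilon_j^{-2}\log eT\rceil$ times. Round its empirical mean to the nearest multiple $\hat y(x)$ of $\epsilon_j/(4A_j)$.
3. Set $V_{j+1}=\{g\in V_j:\|g-\hat y\|_{F_j}\le\epsilon_j/(4A_j)\}$.

Afterwards, play a maximizer of any surviving function, or play arbitrarily if none survives. Stop at time $T$. Rounding makes the set of histories countable, so all choices are measurable.

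**Lemma 3.** *Let $\mathcal F$ consist of continuous functions bounded by one. Suppose that for every $g\in\mathcal F$ and $\epsilon\in[\epsilon_*,1]$ there is a design of cost at most $W$, where $W\ge1$. Then*

$$\mathcal R_T^*(\mathcal F)\lesssim\epsilon_*T+W\log(eT)/\epsilon_*.$$

### 3.3 The Sampling Inequalities

After $\epsilon_*$ is optimized, a factor $C^d$ in the cost changes the regret only by a constant. We can therefore spend exponentially many samples in each bin to reduce the bias. The first inequality does this for the Taylor class.

**Lemma 4.** *Let $C_0=e(l+1)$. Every compact $S\subset\mathcal X$ of diameter at most $\rho$ contains a set $F$ with $|F|\le C_0^d$ such that, for all $u$,*

$$\|u\|_S\le C_0\|u\|_F+2C_0[u]_{\rm Tay}\,\rho^\alpha.$$

The second inequality produces the function $\Psi$. Write

$$\omega_u(w)=\max_{|s|=l}\sup_{\|x-y\|\le w}|D^su(x)-D^su(y)|\le[u]w^\gamma.$$

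**Proposition 5.** *Let $k\ge1$ be an integer and $w=1/k$. There is a set $F\subset\mathcal X$ with $|F|\lesssim d^l(k+1)^d$ such that, for all $u\in C^l(\mathcal X)$,*

$$\|u\|_{\mathcal X}\lesssim\Psi(w)\big(\|u\|_F+w^l\omega_u(w)\big).$$

Proposition 5 samples the whole cube, which is affordable when $\log T\lesssim d^2$. At longer horizons the samples must stay near-optimal. The third inequality allows this, however thin or singular the near-optimal set is.

**Proposition 6.** *Let $l\ge2$, $\theta\in(0,1)$, $d\ge d_0(\alpha,\theta)$ and $K=\lceil d^{\theta d}\rceil$. For every polynomial $P$ of degree at most $l$, the set $S=\{x\in\mathcal X:P(x)\ge0\}$ contains a set $F$ with $|F|\le(CK)^d$ such that, for all $u$,*

$$\|u\|_S\lesssim d^{l/2}\big(d^2\|u\|_F+[u]K^{-\alpha}\big).$$

*The constants do not depend on $P$.*

The proof replaces coordinate lines by curves in $S$ that move only boundedly many coordinates. The points through which no suitable curve passes lie near a set of high codimension. That set is small enough to be sampled densely.

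### 3.4 Discussion

The first transition is clearest for $L=d^{-l}$ and $l\ge2$. The regret per round is of order one at $T=(2-\delta)^d$, and of order $d^{-\lfloor l/2\rfloor}$ at $T=(2+\delta)^d$. The drop occurs when the learner can afford to sample at every vertex of the cube.

The second transition occurs only for odd $l\ge3$. While $h\ge d^{-1/2}$, that is, up to about $d^{d/2}$ rounds, the regret per round is of order $\min\{1,Ld^{(l+1)/2}h^{\alpha+1}\}$. It decays as though the function had one more derivative. The usual power $h^\alpha$ appears only afterwards.

### 3.5 Comparison with Existing Upper Bound

The analysis of Liu et al. uses the Taylor inequality, so its factor $d^l$ applies to $\Sigma_{\rm Tay}(\alpha,L)$. Theorem 2 removes that factor entirely.

On $\Sigma(\alpha,L)$, their bound combined with (2) has a factor $d^{2l}$. Theorem 1 lowers it to $d$ for $\alpha\le2$, and to $d^{l/2+o(1)}$ at long horizons for $\alpha>2$. No algorithm can lower either exponent further.

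## 4 Uniform Recovery with Odd Smoothness

Let $\mathcal C_d^r$ be the class of functions on $\mathcal X$ whose partial derivatives up to order $r$ are continuous and bounded by one. Let $n(\epsilon,\mathcal C_d^r)$ be the number of exact evaluations that a deterministic algorithm needs for uniform error $\epsilon$. For odd $r\ge3$ and $\epsilon<\epsilon_r$, Krieg (2019, Theorem 2) proved

$$\big(c_r\,d^{1/2}\epsilon^{-1/r}\big)^d\le n(\epsilon,\mathcal C_d^r)\le\big(C_r\,d^{(r+1)/(2r)}\epsilon^{-1/r}\big)^d.$$

His lower bound is the correct one.

**Corollary 7.** *For odd $r\ge3$, all $d$ and all $\epsilon\in(0,1]$, we have $n(\epsilon,\mathcal C_d^r)\le(C_r\sqrt d\,\epsilon^{-1/r})^d$.*

*Proof.* Apply Proposition 5 with $l=r$ and $k=\lceil C\sqrt d\,\epsilon^{-1/r}\rceil$. Return any member of the class that agrees with the data on $F$. The error $u$ vanishes on $F$ and has $\omega_u\le4$. Since $w\sqrt d\le1$, we get $\|u\|_{\mathcal X}\lesssim d^{r/2}k^{-r}$, which is at most $\epsilon$ for large $C$. ∎

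## 5 Conclusion

We have determined the optimal power of the dimension in Hölder bandit optimization for every $\alpha>1$. We have not determined the regret inside the window around $2^d$. Above $e^{d^2}$ rounds our bounds differ by $d^\eta\lambda_T$. Finally, Algorithm 1 is information-theoretic, and it would be useful to attain the same bounds with a practical method.

## Appendix A: Proofs

### A.1 Proof of the Lower Bounds in Theorems 1 and 2

We use a standard change of measure.

**Lemma 8.** *Let $\psi_z:\mathcal X\to[0,1]$ have maximum one, with $z$ random. Suppose $\mathbb P(\psi_z(x)>0)\le p\le1/2$ for every $x$. If $\epsilon^2pT\le1/4$, then every policy has expected regret at least $\epsilon T/4$ on $\epsilon\psi_z$, on average over $z$.*

*Proof.* Let $P_0$ and $P_z$ be the laws of the history under the rewards $0$ and $\epsilon\psi_z$. Put $N_z=\sum_t\psi_z(x_t)\in[0,T]$. The average of $\mathbb E_0N_z$ over $z$ is at most $pT$, and $\mathrm{KL}(P_0,P_z)\le\frac12\epsilon^2\mathbb E_0N_z$. By the inequalities of Pinsker and Jensen, the average of $\mathbb E_zN_z$ is at most $pT+\frac12T\epsilon\sqrt{pT}\le3T/4$. The regret is $\epsilon(T-\mathbb E_zN_z)$. ∎

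Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. We will use that a function bounded by $B$ and $(B/h)$-Lipschitz has $\gamma$-Hölder constant at most $2Bh^{-\gamma}$.

**Ridges at vertices.** Let $T\le(2-\delta)^d$. Choose $\kappa\in(0,1/2)$ with $2^{H(\kappa)}(2-\delta)\le2$, where $H$ is the binary entropy. For $z$ uniform on $\{0,1\}^d$, put

$$\psi_z(x)=\chi\big(2\|x-z\|_1/(\kappa d)\big).$$

On $\mathcal X$ the argument of $\chi$ is affine, with coefficients $\pm2/(\kappa d)$, and is $(2/\kappa)$-Lipschitz. Hence $[\psi_z]\lesssim d^{-l}$.

If $\psi_z(x)>0$, then $z$ differs in fewer than $\kappa d$ coordinates from a fixed vertex nearest to $x$. This has probability at most $\min\{1/2,2^{(H(\kappa)-1)d}\}\le\min\{1/2,1/T\}$. By G2, $c\psi_z\in\Sigma(\alpha,L)$ for a small constant $c$. Lemma 8 gives $\mathcal R_T^*\gtrsim T$. Since regret never exceeds $2T$, part 1 of Theorem 1 follows.

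In the remaining constructions, $z$ is uniform on $\mathcal X$.

**Smoothed $\ell_1$ bumps, for $l=1$.** Let $\sigma(t)=\sqrt{1+t^2}-1$ and

$$\psi_z(x)=\chi\Big(\frac1d\sum_i\sigma\big(50(x_i-z_i)/h\big)\Big).$$

Since $\sigma(t)\ge|t|-1$, the support lies in $\{\|x-z\|_1\le dh/25\}$. This set has volume at most $(2eh/25)^d\le(h/4)^d$.

As $\sigma'$ and $\sigma''$ are bounded, $|\partial_i\psi_z|\lesssim1/(dh)$ and $\sum_j|\partial_j\partial_i\psi_z|\lesssim1/(dh^2)$. Thus $[\psi_z]\lesssim1/(dh^\alpha)$.

**Euclidean bumps.** Let $R=h\sqrt d/20$, $G(y)=\chi(\|y\|_2^2)$ and $\psi_z(x)=G((x-z)/R)$. The support has volume at most $(R\sqrt{2\pi e/d})^d\le(h/4)^d$. For $|s|=l$,

$$D^sG(y)=\sum_{l/2\le j\le l}\chi^{(j)}(\|y\|_2^2)\,\pi_{s,j}(y).$$

Here $\pi_{s,j}$ is homogeneous of degree $2j-l$, involves at most $l$ variables, and has bounded coefficients.

Put $\mu=1$ for even $l$ and $\mu=\min\{1,1/R\}$ for odd $l$. At the relevant points $y=(x-z)/R$ we have $\|y\|_2\le1$ and $\|y\|\le\min\{1,1/R\}$. For odd $l$, every $\pi_{s,j}$ has degree at least one. Since $\mu\sqrt d\ge1$, in both cases

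$$|D^sG(y)|\lesssim\mu,\qquad\|\nabla D^sG(y)\|_1\lesssim\mu\|y\|_1+1\lesssim\mu\sqrt d.$$

It follows that $[\psi_z]\lesssim\mu R^{-l}h^{-\gamma}$. For $l\ge2$, this is $\lesssim1/(\Psi(h)h^\alpha)$.

**Conclusion.** For every $l$ we now have bumps with $c\varepsilon_T\psi_z\in\Sigma(\alpha,L)$ and $p=(h/4)^d$. Since $Th^{d+2\alpha}=1$ and $\Psi(h)\le2d^l$,

$$(c\varepsilon_T)^2pT\le4c^2a^2d^{2l}4^{-d}\le1/4$$

for small $c$. Lemma 8 gives $\mathcal R_T^*\gtrsim T\varepsilon_T$ for every $T$.

For Theorem 2, use the Euclidean bump for every $l\ge1$. Along a line of unit Euclidean speed, $G$ has the form $\chi(t^2+c')$ with $c'\ge0$, so its derivatives are bounded independently of $d$. Since $\|v\|_2/R\le20\|v\|/h$, the remainder of $\psi_z$ satisfies

$$|\mathrm{Rem}_x(v)|\lesssim\min\{(\|v\|/h)^l,(\|v\|/h)^{l+1}\}\le(\|v\|/h)^\alpha.$$

Both seminorms of $\psi_z$ are therefore $\lesssim h^{-\alpha}$. Apply Lemma 8 with $\epsilon=ch^\alpha$. ∎

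### A.2 Proof of Lemma 3

The claim is trivial if $\epsilon_*>1$. Otherwise run Algorithm 1 with designs of cost at most $W$.

Given the past, each empirical mean errs by more than $\epsilon_j/(8A_j)$ with probability at most $2(eT)^{-2}$. At most $T$ means are computed. So with probability at least $1-1/T$, the true $f$ lies in every $V_j$. The complementary event contributes at most $2$ to the regret.

We claim that for all $g,g'\in V_j$ and all $x$,

$$\Delta_g(x)\le8\epsilon_j\quad\Longrightarrow\quad\Delta_{g'}(x)\le\Delta_g(x)+4\epsilon_j.\tag{3}$$

For $j=0$ this holds because all gaps are at most $2$. Assume (3) for $j$, and take $g,g'\in V_{j+1}$ and $x$ with $\Delta_g(x)\le8\epsilon_{j+1}=4\epsilon_j$. By (3), both $x$ and a maximizer of $g'$ lie in $\{\Delta_{g_j}\le8\epsilon_j\}$. On that set, the design property gives $|g-g'|\le\epsilon_j$. Hence $\Delta_{g'}(x)\le\Delta_g(x)+2\epsilon_j$, which is (3) for $j+1$.

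For arbitrary $x$, apply (3) at the largest $i\le j$ with $\Delta_{g_j}(x)\le8\epsilon_i$. If $i<j$, then $4\epsilon_i<\Delta_{g_j}(x)$. In either case,

$$\Delta_f(x)\le2\Delta_{g_j}(x)+4\epsilon_j.$$

So phase $j$ has regret $\lesssim W\log(eT)/\epsilon_j$, and these bounds sum geometrically. By (3), the point played after the last phase has gap at most $4\epsilon_*$. ∎

### A.3 Proof of Lemma 4

Let $V$ be a $q$-dimensional space of continuous functions on a compact set. Choose points $\xi_1,\dots,\xi_q$ that maximize the absolute evaluation determinant of a basis. Cramer's rule gives $\Phi_1,\dots,\Phi_q\in V$ with

$$|\Phi_j|\le1,\qquad v=\sum_jv(\xi_j)\Phi_j\quad\text{for all }v\in V.\tag{4}$$

Apply this to the restrictions to $S$ of polynomials of degree at most $ld$, and let $F=\{\xi_j\}$. Then $q\le\binom{ld+d}{d}\le C_0^d$. If $\deg Q\le l$, applying (4) to $Q^d$ gives $\|Q\|_S\le C_0\|Q\|_F$. Now take $Q=\mathcal T_yu$ with $y\in S$, and use $\|u-Q\|_S\le[u]_{\rm Tay}\rho^\alpha$. ∎

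### A.4 Proof of Proposition 5

Let $F$ consist of the points of $\mathcal X$ with all coordinates in $(w/l)\mathbb Z$ and all but at most $l$ coordinates in $w\mathbb Z$. Then $|F|\le(ld)^l(k+1)^d$. Put $\nu=\|u\|_F+w^l\omega_u(w)$.

Fix a node $z\in\mathcal X\cap(w\mathbb Z)^d$ and a multi-index with $|s|\le l$. Consider a cube in $\mathcal X$ of side $w$, with vertex $z$, that extends only in the coordinates appearing in $s$. The set $F$ contains its uniform grid with $l+1$ points per side. By (1), $|\mathcal T_zu|\lesssim\nu$ on that grid. Equivalence of norms on polynomials of degree at most $l$ in at most $l$ variables gives

$$w^{|s|}|D^su(z)|\lesssim\nu.\tag{5}$$

Let $m_j=w^j\max_{|s|=j}\|D^su\|_{\mathcal X}$. By (5) and the definition of $\omega_u$, we have $m_l\lesssim\nu$. If $l=1$, moving to a nearest node gives $m_0\lesssim d\nu$, as required.

Piecewise linear interpolation in coordinate $i$ has operator norm one and error at most $w^2\|\partial_i^2v\|_{\mathcal X}/8$. Interpolating $v=D^su$ in one coordinate after another and using (5) yields

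$$m_j\le C\nu+\frac d8\,m_{j+2}\qquad(j\le l-2).\tag{6}$$

For even $l$, iterating (6) gives $m_0\lesssim d^{l/2}\nu$.

For odd $l\ge3$, (6) first gives $m_{l-2}\lesssim d\nu$. We then use the Landau–Kolmogorov inequality on $[0,1]$,

$$\|v'\|_\infty\le\frac2t\|v\|_\infty+\frac t2\|v''\|_\infty\qquad(0<t\le1/2),$$

which follows from a one-sided Taylor expansion with step $t$. Apply it along coordinate lines with $t=\min\{1/2,w\sqrt d\}$ to get

$$m_{l-1}\le\frac{2w}t\,m_{l-2}+\frac t{2w}\,m_l\lesssim\sqrt d\,(1+w\sqrt d)\,\nu.$$

Since $l-1$ is even, iterating (6) from $l-1$ gives $m_0\lesssim\Psi(w)\nu$. ∎

### A.5 Proof of Proposition 6

Say that a set has *complexity* at most $n$ if it is a Boolean combination of sign conditions on at most $n$ polynomials of degree at most $n$. We use three published facts.

- **(S1)** A set defined by a first-order formula over the ordered field $\mathbb R$ is semialgebraic. Every semialgebraic family of nonempty sets has a semialgebraic selection (van den Dries, 1998). In particular, complexities are bounded in terms of the formula, uniformly in its real parameters.
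- **(S2)** A semialgebraic set $B\subset[-1,1]^n$ is the union of the images of $N$ maps $(0,1)^{\dim B}\to B$ of class $C^r$, with all partial derivatives of orders $1,\dots,r$ bounded by one. The number $N$ depends only on $n$, $r$ and the complexity of $B$. This is the Yomdin–Gromov lemma; see Binyamini and Novikov (2021).
- **(S3)** A set defined by sign conditions on $n$ polynomials of degree at most $D$ in at most $d$ variables has at most $5^n(2D)^d$ connected components (Basu, Pollack and Roy, 2005).

**Parameters.** Put

$$w=1/K,\qquad\rho=w/d,\qquad b=w^{1/4},\qquad m=\lceil4/\theta\rceil,\qquad p=4l+8.$$

For $\tau\in(0,1]$, Lagrange interpolation gives weights $c_0,\dots,c_p$ such that

$$\sum_jc_j\pi(j/p)=\tau^{-2}\big(\pi(\tau)+\pi(-\tau)-2\pi(0)\big)$$

for every univariate polynomial $\pi$ of degree at most $p$. They satisfy $\sum_j|c_j|\le\Gamma$, where $\Gamma$ depends only on $p$. Set $R=2w\sqrt{(\Gamma+1)d}$, and use the weights for $\tau=\rho/R$.

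We take $d$ large throughout. Note that $w$ is then smaller than any fixed negative power of $d$.

**Probes.** For $x\in S$ and a set $I$ of $m$ coordinates, let $S_I(x)$ be the set of points of $S$ that agree with $x$ outside $I$. An *$I$-probe at $x$* is a tuple $(y_+,y_-,z_0,\dots,z_p)$ of points of $S_I(x)$ with two properties.

- **(P1)** We have $\rho/2\le\|y_\pm-x\|\le2\rho$, $\ \|y_++y_--2x\|_1\le\rho^2/(4w)$, and $\|z_j-x\|\le2R$ for all $j$.
- **(P2)** The functional
$$\Lambda(u)=\frac{u(y_+)+u(y_-)-2u(x)}{\rho^2}-\frac1{R^2}\sum_jc_ju(z_j)$$
satisfies $|\Lambda(Q)|\le w^\alpha\|Q\|_{S_I(x)}$ for all polynomials $Q$ of degree at most $l$.

Let $B_I$ be the set of points of $S$ that have no $I$-probe.

**Step 1. Each slice of $B_I$ is covered by $N(m,l)$ balls of radius $b$.**

Fix the coordinates outside $I$, and let $B\subset S'\subset[0,1]^m$ be the resulting slices of $B_I$ and $S$. The set $B$ is defined by a first-order formula that depends only on $m$ and $l$. The coefficients of the restriction of $P$, and the numbers $w,w^\alpha,\rho,R,c_j$, enter as real parameters.

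Apply (4) to the polynomials of degree at most $l$ on $S'$, and write $\Phi=(\Phi_1,\dots,\Phi_q)$. By (S1), the lifted set $\{(y,\Phi(y)):y\in B\}\subset[-1,1]^{m+q}$ has bounded complexity. Cover it by $N$ charts using (S2) with $r=p+1$. It suffices to show that the $y$-part of each chart has an image of diameter at most $b$.

Suppose not. Restricting a chart to a segment gives a curve $g:[0,1]\to B$ with $\|g(1)-g(0)\|>b$. The derivatives of $g$ and $\Phi\circ g$ up to order $p+1$ are bounded by a constant $C$. Hence some $t_0\in[b/(4C),1-b/(4C)]$ has $v:=\|g'(t_0)\|\ge b/2$.

The curve $\tilde g(t)=g(t_0+t/v)$ is defined for $|t|\le b^2/(8C)$. This range contains $[-R,R]$, because $R=o(b^2)$. Set

$$x=\tilde g(0),\qquad y_\pm=\tilde g(\pm\rho),\qquad z_j=\tilde g(jR/p).$$

We have $\|\tilde g'(0)\|=1$ and $\|\tilde g''\|\lesssim b^{-2}=w^{-1/2}$. So $\|\tilde g(t)-x\|=(1+o(1))|t|$ on $[-R,R]$, and $\|y_++y_--2x\|_1\lesssim\rho^2w^{-1/2}$. This proves (P1).

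For (P2), let $\varphi=Q\circ\tilde g$. By (4), $|\varphi^{(p+1)}|\lesssim b^{-p-1}\|Q\|_{S'}$. The weights were chosen so that the Taylor polynomial of $\varphi$ of degree $p$ contributes nothing to $\Lambda(Q)$. Since $\rho\le R\le w^{1/2}$,

$$|\Lambda(Q)|\lesssim R^{p-1}b^{-p-1}\|Q\|_{S'}\le w^{l+5/4}\|Q\|_{S'}.$$

As $\alpha\le l+1$, (P2) holds for large $d$. Thus the point $x\in B$ has a probe, which is a contradiction.

**Step 2. The set $B_I$ is covered by $(CK)^d$ cubes of side $\rho$.**

The statement that $N$ balls of radius $b$ with centers in $[0,1]^m$ cover $B$ is first-order. By (S1), the centers can be chosen as semialgebraic functions of the parameters, with bounded complexity.

The coefficients of the restriction of $P$ are polynomials of degree at most $l$ in the coordinates outside $I$. As those coordinates vary, the centers therefore trace a set $Z\subset\mathcal X$ of dimension at most $d-m$. This set is defined by the $2d$ inequalities of the cube and at most $C$ polynomials of degree at most $C$. Every point of $B_I$ is within distance $b$ of $Z$.

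We count cubes meeting $Z$ by a classical argument of Vitushkin type (see Yomdin and Comte, 2004). Translate the grid of mesh $b$ generically, so that no grid flat of dimension less than $m$ meets $Z$.

If a closed grid cube meets $Z$, take a face of least dimension that meets $Z$. Then $Z$ misses the relative boundary of this face. So the face contains a whole component of the intersection of $Z$ with the flat that it spans.

At most $2^d(2/b)^{d-m}$ grid flats of dimension at least $m$ meet $\mathcal X$. By (S3), each contains at most $C^d$ such components. Each component lies in at most $2^d$ cubes. Hence $Z$ meets at most $C^db^{m-d}$ cubes.

Tripling and subdividing these cubes covers $B_I$ by $C^db^m\rho^{-d}$ cubes of side $\rho$. Finally, $b^m\le d^{-d}$ and $\rho^{-d}=(dK)^d$.

**Step 3. Construction of $F$.**

Call coordinate $i$ of $x$ *free* if $\operatorname{dist}(x_i,w\mathbb Z)\ge2\rho$. The points with fewer than $m$ free coordinates are covered by $\binom dm(dK)^m(8K)^{d-m}\le(CK)^d$ cubes of side $\rho$. Let $\mathcal E\subset S$ consist of the points of $S$ of this kind, together with all the sets $B_I$. By Step 2, $\mathcal E$ is covered by $(CK)^d$ cubes of side $\rho$.

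The *type* of an $I$-probe at $x$ records the set $I$, the cell of the $w$-grid containing $x$, and the cells of the $w$-grid containing the offsets $z_j-x$. There are at most $\binom dm(K+1)^d(C\sqrt d)^{m(p+1)}\le(CK)^d$ types.

Let $F$ be the union of the following sets:

- the set given by Lemma 4 for $S$;
- the set given by Lemma 4 for the intersection of $S$ with each cube covering $\mathcal E$;
- the base point and all points of one representative probe of each type that occurs.

Then $F\subset S$ and $|F|\le(CK)^d$.

By homogeneity, we may assume that $[u]\le1$ and $\|u\|_F\le d^{-2}w^\alpha$. We must show that $M:=\|u\|_S\lesssim d^{l/2}w^\alpha$. Lemma 4 and (2) already give

$$M\lesssim d^l,\qquad\|u\|_{\mathcal E}\lesssim\|u\|_F+d^l\rho^\alpha\lesssim w^\alpha.\tag{7}$$

**Step 4. Every probe satisfies $|\Lambda(u)|\le C_1R^{l-2}w^\gamma$.**

Take an $I$-probe at $x$, and let $Q=\mathcal T_xu$. For $v$ supported on $I$, (1) gives $|\mathrm{Rem}_x(v)|\le m^l\|v\|^\alpha$. By (7) and (P2), $|\Lambda(Q)|\lesssim d^lw^\alpha\lesssim w^{\alpha-2}$. The remainders at $y_\pm$ contribute $O(\rho^{\alpha-2})$ to $\Lambda(u)$, which is $O(w^{\alpha-2})$ because $\alpha>2$. Therefore

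$$\Lambda(u)=-R^{-2}\sum_jc_j\,\mathrm{Rem}_x(z_j-x)+O(w^{\alpha-2}).\tag{8}$$

Let $\Lambda'$ be the functional of the representative probe of the same type, with base point $x'$. It also satisfies (8), and $|\Lambda'(u)|\lesssim\rho^{-2}\|u\|_F\le w^{\alpha-2}$.

We have $\|x-x'\|\le w$. Corresponding offsets $v,v'$ are supported on $I$, have norm at most $2R$, and satisfy $\|v-v'\|\le w$. In (1), the integrals are then $O(R^\gamma)$ and differ by $O(w^\gamma)$. The monomials are $O(R^l)$ and differ by $O(R^{l-1}w)$. Since $w\le R$,

$$|\mathrm{Rem}_x(v)-\mathrm{Rem}_{x'}(v')|\lesssim R^lw^\gamma+R^{l-1+\gamma}w\lesssim R^lw^\gamma.$$

Subtracting the two instances of (8) proves the claim, because $w^{\alpha-2}\le R^{l-2}w^\gamma$.

**Step 5. A maximum principle.**

If $M\le C_1R^lw^\gamma$, we are done, since $R^lw^\gamma\asymp d^{l/2}w^\alpha$. Otherwise, Step 4 shows that every probe satisfies

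$$|u(y_+)+u(y_-)-2u(x)|\le\frac{(\Gamma+1)M\rho^2}{R^2}=\frac{M\rho^2}{4dw^2}.\tag{9}$$

Changing the sign of $u$ if necessary, assume that $\max_Su=M$. Let $\zeta$ be the $w$-periodic function equal to $t(w-t)$ on $[0,w]$, and put $\Pi(x)=\sum_i\zeta(x_i)\in[0,dw^2/4]$. Let $x$ maximize

$$U=u-\frac{2M}{dw^2}\,\Pi$$

over the compact set $S$. Then $u(x)\ge M/2$.

Suppose $x\notin\mathcal E$. Then $x$ has an $I$-probe for a set $I$ of free coordinates. For $i\in I$, the $i$th coordinates of $x$, $y_+$ and $y_-$ lie in one period interval of $\zeta$. So by (P1),

$$\Pi(y_+)+\Pi(y_-)-2\Pi(x)\le w\|y_++y_--2x\|_1-\|y_+-x\|_2^2-\|y_--x\|_2^2\le-\rho^2/4.$$

Together with (9), this gives $U(y_+)+U(y_-)-2U(x)\ge M\rho^2/(4dw^2)>0$, which contradicts the choice of $x$. Hence $x\in\mathcal E$, and (7) gives $M\le2u(x)\lesssim w^\alpha$. ∎

### A.6 Proof of the Upper Bounds in Theorems 1 and 2

Let $\bar h=(\log(eT)/T)^{1/(d+2\alpha)}$, so that $\bar h^\alpha=\lambda_Th^\alpha$. Each bound below is combined with the trivial bound $2T$.

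**The Taylor class.** Let $L'\ge1/a$, and divide $\mathcal X$ into $k^d$ equal bins. Apply Lemma 4 to the intersection of $\{\Delta_g\le8\epsilon\}$ with each closed bin. This gives designs for $\Sigma_{\rm Tay}(\alpha,L')$ of cost at most $(C_2k)^d$, for all $\epsilon\ge\epsilon_*=8C_0L'k^{-\alpha}$.

Take $k=\lfloor1/(C_2\bar h)\rfloor$. If $k\ge1$, Lemma 3 yields

$$\mathcal R_T^*(\Sigma_{\rm Tay}(\alpha,L'))\lesssim L'T\bar h^\alpha.\tag{10}$$

If $k=0$, then $L'\bar h^\alpha\gtrsim1$ and (10) is trivial. This proves Theorem 2.

By (2), taking $L'=d^lL$ also proves part 3 of Theorem 1 in two cases: when $l=1$, without the factor $d^\eta$, and when $d$ is bounded.

**Moderate horizons.** Suppose $(2+\delta)^d\le T\le e^{d^3}$. Proposition 5 gives designs for $\Sigma(\alpha,L)$ with

$$\epsilon_*\asymp L\Psi(1/k)k^{-\alpha},\qquad A\lesssim d^l.$$

If $\epsilon_*\le1$, their cost is $\lesssim d^{3l}(k+1)^d/\epsilon_*$, since gaps are at most $2$. By G2, $1/\epsilon_*\lesssim d^lk^\alpha$. Lemma 3 therefore gives

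$$\mathcal R_T^*\lesssim\epsilon_*T\Big(1+d^{6l+3}(k+1)^{d+3\alpha}/T\Big),$$

and this bound is trivial if $\epsilon_*>1$.

Let $y=T^{1/(d+3\alpha)}$ and $k+1=\max\{2,\lfloor y/2\rfloor\}$. If $k=1$, the bracket is bounded because $T\ge(2+\delta)^d$. If $k>1$, it is bounded because $(k+1)^{d+3\alpha}\le2^{-d}T$. In both cases $1/k\le6/y\le6hT^{\alpha/d^2}$. Hence

$$\mathcal R_T^*\lesssim T^{\alpha(\alpha+1)/d^2}\,T\varepsilon_T.\tag{11}$$

This proves part 2 of Theorem 1.

**Long horizons.** It remains to prove part 3 for $l\ge2$ and large $d$. Put $\theta=\eta/(4\alpha(\alpha+1))$. If $\log T\le4\theta d^2\log d$, then (11) suffices. Otherwise, for large $d$,

$$1/\bar h\ge T^{1/(2d)}\ge d^{2\theta d}.\tag{12}$$

Divide $\mathcal X$ into $k^d$ equal bins. In each bin, let $P$ be the Taylor polynomial of $g$ at a corner. By (2), $|g-P|\le e_0:=d^lLk^{-\alpha}$ on the bin. The set

$$S=\{x\in\text{bin}:P(x)\ge\max g-8\epsilon-e_0\}$$

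contains every point of the bin with $\Delta_g\le8\epsilon$. Moreover, $\Delta_g\le8\epsilon+2e_0$ on $S$.

Rescale the bin to the unit cube, which multiplies $[u]$ by $k^{-\alpha}$, and apply Proposition 6. Taking the union over all bins gives designs with

$$\epsilon_*\asymp Ld^{l/2}(kK)^{-\alpha},\qquad A\lesssim d^{l/2+2},\qquad W=C^d(kK)^dK^\alpha.$$

For the cost we used $e_0/\epsilon_*\lesssim d^{l/2}K^\alpha$.

By G2, the ratio of the second term in Lemma 3 to the first is at most

$$(C_3d^{\theta\alpha})^d\,(kK\bar h)^{d+2\alpha}$$

for a constant $C_3\ge1$. Choose $k=\lfloor1/(C_3d^{\theta\alpha}K\bar h)\rfloor$. By (12), $k\ge1$ for large $d$, and the ratio is at most one. Therefore

$$\mathcal R_T^*\lesssim\epsilon_*T\lesssim d^{\theta\alpha^2}Ld^{l/2}\,T\bar h^\alpha\le d^\eta\lambda_T\,TL\Psi(h)h^\alpha.\qquad∎$$
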